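\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{notation}[definition]{Notation}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newenvironment{proof}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ML}{\mathbf{ML}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Fu}{\mathbf{F}}
\newcommand{\Pa}{\mathbf{P}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}

\title{Decidable and Non-Axiomatizable Logics of Mathematical Morphology: A Classification for Rational Convex Polytopes}
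\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dilation and erosion can be read as modalities, and the laws that they satisfy together with the Boolean operations then form a modal logic, which depends on the structuring elements. This paper determines when this logic is decidable, for every finite family of full-dimensional convex polytopes with rational vertices in $\R^d$, $d\geq 2$. If $d=2$ and all the polygons and their reflections have the same outer edge normals, the logic is PSPACE-complete. In all the other cases it is not recursively enumerable, and hence has no sound and complete effective calculus. Thus the laws of the square, and those of any centrally symmetric rational polygon, are decidable, whereas the laws of a triangle, of the square together with the diamond, or of the cube cannot be recursively axiomatized. Inside a bounded window, the decision procedure extends to a language in which topological, metric and some directional relations between regions can be expressed.
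\end{abstract}

\noindent
{\small {\bf Keywords:} Mathematical morphology, modal logic, dilation, erosion, convex polytopes, decidability, axiomatizability, spatial reasoning.}

\section{Introduction}

Mathematical morphology~\cite{Ser82} builds its operators from the Boolean operations and from dilations and erosions by structuring elements. Dilation and erosion behave like the modalities $\Diamond$ and $\Box$, and this has led to several logics for spatial reasoning~\cite{AvB02,ABP20,Blo02}. Aiguier and Bloch~\cite{AB17} developed the idea in stratified institutions. They gave an abstract calculus, expressed topological, metric and directional relations by morphological formulas, and left the complexity of the resulting spatial reasoning for future work.

An abstract calculus captures laws shared by all the structuring elements of a large class. In a spatial application, the space is $\R^2$ or $\R^3$ and the structuring element is a definite shape, typically a square, a hexagon, an octagon or a cube, which satisfies many further laws. Is there a complete calculus for these laws? Can one decide whether two morphological operators are equal, or whether a morphological description of a scene is consistent?

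We answer these questions for all finite families of full-dimensional convex polytopes with rational vertices, in every dimension $d\geq2$. Call a family of polygons \emph{aligned} if its members and their reflections through the origin all have the same outer edge normals. For aligned families, validity is PSPACE-complete. For the other families of polygons, and for all the families in dimension at least three, the valid formulas are not recursively enumerable. The variables range over arbitrary subsets of the space. The negative results use neither constants nor a universal modality, and they do not need the vertices to be rational.

The closest earlier work concerns logics of distances and logics of cones. Many distance logics are decidable over the class of all metric spaces~\cite{KSSWZ03}, while the logic of metric and topology of~\cite{WZ05} is undecidable over the Euclidean plane. Logics of Euclidean spaces with a single distance modality are compared in~\cite{AGHSW25}. To our knowledge, no decision procedure was known for the logic of a bounded convex structuring element with non-empty interior in the plane. As for unbounded shapes, the logic of the four half-axes is undecidable~\cite{MR99}, and Montanari, Puppis and Sala~\cite{MPS15} proved that the logic of the four quadrants of the rational plane is PSPACE-complete. Hirsch and Reynolds~\cite{HR18} proved the same for two opposite quadrants of the real plane, that is, for two-dimensional Minkowski spacetime.

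Our decision procedure uses the theorem of Hirsch and Reynolds. Locally, the dilation by a polygon is the dilation by its tangent cone at a vertex. We show that, for an aligned family, the relevant part of the plane can be cut into polynomially many pieces, in each of which at most one pair of opposite cones matters. For the negative results, we first show that a formula can force finitely many regions to lie close to prescribed positions, which gives access to the tangent cones. We then encode Post's correspondence problem by turning around a face of codimension three, and counter machines by means of an edge normal which one of the polygons lacks. The latter encoding borrows from parametric timed automata~\cite{AHV93} the idea of storing a counter as an offset between sequences of marks.

\medskip
The rest of the paper is arranged as follows. Section~\ref{sec:logic} defines the logics and states the classification. Section~\ref{sec:dec} gives the decision procedure. Section~\ref{sec:loc} develops the tools for the lower bounds and proves PSPACE-hardness. Section~\ref{sec:neg} establishes the two non-axiomatizability results, and Section~\ref{sec:app} draws consequences for spatial reasoning.

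\section{Morphological logics of polytopes}
\label{sec:logic}

\subsection{Syntax and semantics}

For $B,X\subseteq\R^d$, we write $\check B=-B$. The dilation and the erosion of $X$ by $B$ are
$$D_B(X)=X+B,\qquad E_B(X)=\{x\mid x+B\subseteq X\}.$$

\begin{definition}[Morphological logic]
A {\bf structuring family} is a finite non-empty set $\cB$ of compact convex polytopes with non-empty interior in $\R^d$. {\bf Formulas} are built from propositional variables by the Boolean connectives and the operators $D_B$ and $E_B$, for $B\in\cB$. A {\bf valuation} assigns a subset of $\R^d$ to each variable, and thereby a set $\sem{\varphi}\subseteq\R^d$ to each formula $\varphi$. The formula is {\bf valid} if $\sem{\varphi}=\R^d$ for every valuation, and {\bf satisfiable} if $\neg\varphi$ is not valid. The set of valid formulas is denoted by $\ML(\cB)$.
\end{definition}

Two operators built from Boolean operations, dilations and erosions are equal exactly when the equivalence of the corresponding formulas is valid. By translation invariance, a satisfiable formula is satisfiable at the origin.

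Since $D_{\check B}(\varphi)$ is equivalent to $\neg E_B(\neg\varphi)$, adding the reflections to $\cB$ does not change the expressive power. \emph{In all the proofs, we assume that $\cB$ is closed under reflection.} We also use $D_{B+B'}=D_BD_{B'}$ and $E_{B+B'}=E_BE_{B'}$ as abbreviations. By convexity, this covers $D_{nB}$ and $E_{nB}$ for all integers $n\geq1$.

The {\bf tangent cone} of $B$ at $r\in B$ is $C=\{x\mid r+\varepsilon x\in B\mbox{ for some }\varepsilon>0\}$. The sets $B$ and $r+C$ coincide near $r$. We regard outer normals as linear forms, up to positive factors, so that $C$ is defined by the inequalities $f\leq0$, where $f$ ranges over the outer normals of the facets containing $r$.

\subsection{The classification}

\begin{definition}[Aligned family]
A structuring family $\cB$ in $\R^2$ is {\bf aligned} if all the polygons $B$ and $\check B$, for $B\in\cB$, have the same set of outer edge normals.
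\end{definition}

\begin{example}
A single polygon is aligned if and only if each of its edges is parallel to another one. This holds for all centrally symmetric polygons, and also for the hexagon $T+2\check T$, where $T$ is a triangle. Any finite family of rectangles with horizontal and vertical sides is aligned. A triangle is not aligned. Neither is the family made of the square $[-1,1]^2$ and the diamond $\{|x|+|y|\leq1\}$.
\end{example}

\begin{theorem}[Classification]
\label{thm:main}
Let $\cB$ be a structuring family in $\R^d$, with $d\geq2$.
\begin{enumerate}
\item If $d=2$, $\cB$ is aligned and its vertices are rational, then $\ML(\cB)$ is PSPACE-complete.
\item If $d\geq3$, or if $d=2$ and $\cB$ is not aligned, then $\ML(\cB)$ is $\Pi^0_1$-hard. In particular, it is not recursively enumerable.
\end{enumerate}
\end{theorem}

The first part follows from Theorem~\ref{thm:window} and Corollary~\ref{cor:hard}, and the second one from Theorems~\ref{thm:three} and~\ref{thm:plane}. In all complexity statements, $\cB$ is fixed.

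\section{A decision procedure for aligned polygons}
\label{sec:dec}

In this section, $\cB$ is aligned and has rational vertices. After a change of scale, the vertices are in $\Z^2$.

\subsection{Orders, boxes and windows}

Choose linear forms $\ell_1,\ldots,\ell_m$ with integer coefficients such that $\ell_1,\ldots,\ell_m$, $-\ell_1,\ldots,-\ell_m$ are the common outer normals in circular order, and put $\ell_{m+1}=-\ell_1$. For $1\leq i\leq m$, let
$$x\leq_i y\iff \ell_i(x)\leq\ell_i(y)\mbox{ and }\ell_{i+1}(x)\leq\ell_{i+1}(y).$$
An {\bf order of class $i$} is $\leq_i$ or its converse. The tangent cones at the vertices of the members of $\cB$ are the sets $\{x\mid x\preceq0\}$, where $\preceq$ is one of these orders.

A half-plane, open or closed, is {\bf admissible} if its boundary is a line $\ell_r=c$. We call $c$ its {\bf bound}. A {\bf box} is a finite intersection of admissible half-planes. Alignment is used through the following lemma.

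\begin{lemma}
\label{lem:box}
Every non-empty box is directed for each of the above orders. Moreover, the open double cones $\Sigma_i=\{x\mid\ell_i(x)\ell_{i+1}(x)<0\}$ are pairwise disjoint.
\end{lemma}

\begin{proof}
No normal lies strictly between $\ell_i$ and $\ell_{i+1}$. Hence every form $\ell_r$ can be written $\alpha\ell_i+\beta\ell_{i+1}$ with $\alpha\beta\leq0$. It follows that the value of $\ell_r$ at the join or at the meet of $x$ and $y$ for $\leq_i$ lies between $\ell_r(x)$ and $\ell_r(y)$. So boxes are sublattices.

If $x\in\Sigma_i$, some form lying strictly between $\ell_i$ and $\ell_{i+1}$ vanishes at $x$. The forms vanishing at $x$ are proportional to each other, and this determines $i$.
\end{proof}

In particular, the lower set generated by a non-empty bounded box, for an order of class $i$, is a {\bf quadrant}, that is, a product of two half-lines in the coordinates $\ell_i,\ell_{i+1}$.

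\begin{definition}[Window logic]
A {\bf window} is a non-empty box $W\subseteq[-N,N]^2$ with rational bounds, where $N$ is given in unary. {\bf Window formulas} are built from variables and from constants for the admissible half-planes with rational bounds. Their operators are the Boolean connectives, the $D_B$ for $B\in\cB$, the $D_C$ for the tangent cones $C$ at the vertices, and $A$. They denote subsets of $W$: constants and dilations are intersected with $W$, and $A\varphi$ denotes $W$ if $\sem{\varphi}\neq\emptyset$ and $\emptyset$ otherwise. Erosions are defined by duality.
\end{definition}

Window formulas reduce to a normal form. A {\bf cone problem} consists of:
\begin{itemize}
\item a window $W$, and a finite set $\mathcal H$ of admissible half-planes with rational bounds, including those which define $W$;
\item for $1\leq j\leq n$, an order $\preceq_j$ of some class $i(j)$, and a vector $w_j\in\Z^2$ given in unary;
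\item a Boolean formula $\Phi$ in the symbols $H\in\mathcal H$, $X_1,\ldots,X_n$ and $T_1,\ldots,T_n$.
\end{itemize}
Write $\dn_jX$ for the lower set generated by $X$ in $(\R^2,\preceq_j)$. A {\bf solution} is a family of sets $X_j\subseteq W$ such that $\Phi$ holds at every point of $W$ when $T_j=\dn_jX_j+w_j$.

\begin{lemma}
\label{lem:normal}
Satisfiability of a window formula in a window reduces in polynomial time to solvability of a cone problem.
\end{lemma}

\begin{proof}
By compactness, there is $\eta>0$ such that, for $B\in\cB$ and $x\in B$, the edges of $B$ whose supporting lines pass within $\eta$ of $x$ have a common vertex. Cover $W$ by $O(N^2)$ rational boxes of diameter less than $\eta/2$. For two such boxes $P$ and $P'$, either $P'-P$ misses $B$, or $B$ coincides on $P'-P$ with $w+C$, where $w$ is a vertex and $C$ is its tangent cone. So $P'\cap D_B(X\cap P)$ is empty in the first case, and is $P'\cap(\dn(X\cap P)+w)$ in the second, for the order defined by $C$.

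Thus $D_B(X)$ is, on $W$, a Boolean combination of constants and of sets of the form $\dn X'+w$. The sets $D_C(X)$ and $A(X)$ have this form too, with $w=0$ for the first and a sufficiently large $w$ of size $O(N)$ for the second. Introduce an unknown $X_j$ for each subformula, including $A\varphi$ where $\varphi$ is the given formula, and for each of the sets $X'$. Let $\Phi$ state their definitions and assert $A\varphi$.
\end{proof}

\subsection{Tense logic in a rectangle}

In this subsection, $\leq$ is the product order of $\R^2$. We write $x<y$ if $x\leq y$ and $x\neq y$, and $x\ll y$ if both coordinates increase strictly. The tense formula $\Fu\psi$ (respectively $\Pa\psi$) holds at $x$ if $\psi$ holds at some $y>x$ (respectively $y<x$).

\begin{theorem}[Hirsch and Reynolds~\cite{HR18}]
\label{thm:HR}
Satisfiability of tense formulas over $(\R^2,<)$, under arbitrary valuations, is PSPACE-complete.
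\end{theorem}

We need a version with constants. A {\bf ruled rectangle} is a closed rectangle $[\alpha_1,\alpha_k]\times[\beta_1,\beta_l]$, with vertical lines at $\alpha_1<\cdots<\alpha_k$ and horizontal lines at $\beta_1<\cdots<\beta_l$, where $k,l\geq2$. The lines cut it into points, open segments and open rectangles, and we allow a constant for each of these parts. Up to isomorphism, the structure depends only on $k$ and $l$.

\begin{lemma}
\label{lem:rect}
Given $k,l$ in unary and a tense formula $\psi$ with constants, one can decide in polynomial space whether some valuation makes $\psi$ true everywhere in the ruled rectangle, with $\Fu$ and $\Pa$ ranging over the rectangle.
\end{lemma}

\begin{proof}
The points $1,\ldots,k$ cut $\R$ into a finite chain of singletons and open intervals, and so do $1,\ldots,l$. Take a variable $g_\pi$ for each product $\pi$ of a member of the first chain by a member of the second. Write $\pi<\pi'$ if $x<x'$ for some $x\in\pi$ and $x'\in\pi'$. Let $\gamma$ be the Jankov--Fine formula which states that, everywhere:
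\begin{itemize}
\item exactly one $g_\pi$ holds;
\item $g_\pi\Rightarrow\Fu g_{\pi'}$ and $g_{\pi'}\Rightarrow\Pa g_\pi$ hold if $\pi<\pi'$, and $g_\pi\Rightarrow\neg\Fu g_{\pi'}$ holds otherwise.
\end{itemize}
Here ``everywhere'' is $\neg\Fu\Pa\neg$. The valuation $g_\pi\mapsto\pi$ satisfies $\gamma$. Let $g$ be the disjunction of the $g_\pi$ with $\pi$ bounded, and let $\psi'$ be $\psi$ relativized to $g$, with the $g_\pi$ in place of the constants. We show that $\psi$ can be made true on the ruled rectangle if and only if the conjunction of $\gamma$ and ``$g\Rightarrow\psi'$ everywhere'' is satisfiable. Theorem~\ref{thm:HR} then applies. Only the ``if'' part needs a proof.

A model of $\gamma$ gives an increasing map $f=(f_1,f_2)$ from $\R^2$ onto the product of the two chains. Call $x$ a \emph{node} if $f(x)$ is a pair $(i,j)$ of singletons. Distinct nodes with the same image are incomparable.

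Let $x$ be a node. There are points $y>x$ with $f_1(y)=f_1(x)$ and points $z>x$ with $f_2(z)=f_2(x)$. For any such $y$ and $z$ we have $f(y\wedge z)=f(x)$, and so $y\wedge z=x$. Hence all the $y$ lie on one of the two axis-parallel rays going up from $x$, and all the $z$ lie on the other. The same holds below $x$. It follows that
\begin{equation}
\label{eq:achronal}
\mbox{no set $f_1^{-1}(i)$ or $f_2^{-1}(j)$ contains two points $y\ll y'$.}
\end{equation}
Indeed, the midpoint of $y$ and $y'$ would be in the same set, and would be comparable with a node $x$ of that set. This would give $y\ll x$ or $x\ll y'$. By~(\ref{eq:achronal}), the rays found above and below a node $x$ are collinear. So one axis-parallel line through $x$, its \emph{first axis}, contains all the points comparable with $x$ and having the same value of $f_1$. The other one, its \emph{second axis}, does the same for $f_2$.

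Take a node $x_{11}$ with image $(1,1)$. Exchanging the coordinates if necessary, assume that its first axis is vertical. Above it are nodes $x_{i1}=(\alpha_i,\beta_1)$ and $x_{1j}=(\alpha_1,\beta_j)$ with images $(i,1)$ and $(1,j)$, and the $\alpha_i$ and $\beta_j$ are increasing. Let $i,j>1$, and let $y>x_{i1}$ have image $(i,j)$. The second axis of $x_{i1}$ is horizontal, so $y=(\alpha_i,\beta)$ with $\beta>\beta_1$. By~(\ref{eq:achronal}), applied to $x_{1j}$ and $y$, we have $\beta\leq\beta_j$. The first axis of $y$ is vertical, so a node $x'<y$ with image $(1,j)$ has the form $(\alpha,\beta)$. By~(\ref{eq:achronal}), applied to $x_{11}$ and $x'$, we have $\alpha\leq\alpha_1$. Thus $x'\leq x_{1j}$, whence $x'=x_{1j}$ and $\beta=\beta_j$. So every $x_{ij}=(\alpha_i,\beta_j)$ is a node with image $(i,j)$ and with a vertical first axis.

By monotonicity, $f_1=i$ on the segment from $x_{i1}$ to $x_{il}$. A point $(\alpha,\beta)$ with $\alpha>\alpha_i$ and $\beta\geq\beta_1$ is above $x_{i1}$ and off its first axis, so $f_1>i$ there. Likewise, $f_1<i$ when $\alpha<\alpha_i$ and $\beta\leq\beta_l$. The corresponding facts hold for $f_2$. Therefore the $g_\pi$ describe the true ruling of $Q=[\alpha_1,\alpha_k]\times[\beta_1,\beta_l]$, and $g$ fails at every point outside $Q$ which is comparable with a point of $Q$. The restriction of the valuation to $Q$ thus makes $\psi$ true everywhere.
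\end{proof}

\subsection{Finite sketches of solutions}

Fix a cone problem. A {\bf cell of class $i$} is a non-empty open parallelogram $\{a<\ell_i<a',\ b<\ell_{i+1}<b'\}$, the class being part of the data. Let $R$ be a cell of class $i(j)$. Write it as $(a,a')\times(b,b')$ in coordinates $u,v$ in which $\preceq_j$ is the product order. For $Z\subseteq R$, we have
\begin{equation}
\label{eq:outer}
\dn_jZ\setminus R=\big((-\infty,a]\times\dn v(Z)\big)\cup\big(\dn u(Z)\times(-\infty,b]\big).
\end{equation}
So, however complicated $Z$ is, this set is empty or is a union of two quadrants. It is a lower set, and it is determined by its trace on the boundary of $R$.

We say that a set is {\bf constant} on $P$ if it contains $P$ or is disjoint from $P$.

\begin{definition}[Sketch]
A {\bf sketch} consists of:
\begin{itemize}
\item a finite partition of $W$ into boxes, called {\bf pieces}. Each piece is declared either {\bf active}, and is then a cell of some class, or {\bf passive}, and is then a point, an open segment or an open polygon;
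\item for each $j$, a set $\cC_j$ of active cells of class $i(j)$, and for each $R\in\cC_j$ a set $\sigma_j(R)$ of the form~(\ref{eq:outer});
\item for each $j$, a set $\cM_j$ of pieces, disjoint from $\cC_j$.
\end{itemize}
Put $G_j=\bigcup_{P\in\cM_j}\dn_jP\ \cup\ \bigcup_{R\in\cC_j}\sigma_j(R)$. We require that:
\begin{itemize}
\item each $H\in\mathcal H$ is constant on every piece;
\item $G_j$ and $G_j+w_j$ are constant on the passive pieces and on the active cells whose class is not $i(j)$;
\item for $R\in\cC_j$, the set $R+w_j$ is an active cell of class $i(j)$ or misses $W$.
\end{itemize}
The sketch is {\bf realizable} if there are sets $X_j\subseteq W$ such that:
\begin{itemize}
\item[(a)] $\dn_j(X_j\cap R)\setminus R=\sigma_j(R)$ for $R\in\cC_j$;
\item[(b)] $X_j\cap P\subseteq G_j$ for every piece $P\notin\cC_j$;
\item[(c)] $X_j\cap P$ is cofinal in $(P,\preceq_j)$ for $P\in\cM_j$;
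\item[(d)] $\Phi$ holds on $W$ when $T_j$ is interpreted as $S^*_j+w_j$, where
$$S_j^*=G_j\cup\bigcup_{R\in\cC_j}\big(R\cap\dn_j(X_j\cap R)\big).$$
\end{itemize}
\end{definition}

\begin{proposition}
\label{prop:sketch}
If a cone problem has a realizable sketch, it has a solution. If it has a solution, it has a realizable sketch with polynomially many pieces.
\end{proposition}

\begin{proof}
Since $G_j$ is a lower set, (a), (b) and (c) imply $S_j^*=\dn_jX_j$. This proves the first statement. Conversely, let $(X_j)$ be a solution, and put $S_j=\dn_jX_j$ and $T_j=S_j+w_j$.

\smallskip\noindent\emph{Crossing points.}
The \emph{curves of class $i$} are the boundaries of the non-empty sets $S_j$ and $T_j$ with $i(j)=i$, and the boundaries of the members of $\mathcal H$ defined by $\ell_i$. Each of them bounds a proper non-empty lower set for $\leq_i$. In the coordinates $s_i=\ell_i-\ell_{i+1}$ and $t_i=\ell_i+\ell_{i+1}$, it is therefore the graph $t_i=g(s_i)$ of a $1$-Lipschitz function. The difference of two points of such a graph is in the closure $\overline{\Sigma_i}$.

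Let $\Omega$ be a bounded set containing every cell which meets $W$ and has width at most $1$ in both of its coordinates. Let $\Gamma$ and $\Gamma'$ be curves of distinct classes $i$ and $k$. Truncate the two Lipschitz functions at $\pm M$, with $M$ so large that nothing changes in $\Omega$. As $t_i$ and $t_k$ are not proportional, $t_i$ tends to $-\infty$ and to $+\infty$ at the two ends of the second truncated graph. So the two truncated graphs meet at a point $p=p(\Gamma,\Gamma')$, and
\begin{equation}
\label{eq:cross}
\Gamma\cap\Omega\subseteq p+\overline{\Sigma_i},\qquad \Gamma'\cap\Omega\subseteq p+\overline{\Sigma_k}.
\end{equation}

\smallskip\noindent\emph{Active cells.}
The \emph{grid lines} are the lines $\ell_r=c+z$, where $z\in\Z$ and where $c$ is $0$, or $\ell_r(p)$ for one of the points $p$, or the bound of a member of $\mathcal H$. Polynomially many of them meet $W$. Those defined by $\ell_i$ and $\ell_{i+1}$ cut out the \emph{grid cells of class $i$}, which are permuted by integer translations. Declare such a cell active if it meets $W$ and meets a curve of class $i$.

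Let $R$ be an active cell of class $i$, meeting the curve $\Gamma$ of that class, and let $\Gamma'$ be a curve of class $k\neq i$. With $p=p(\Gamma,\Gamma')$, the product $\ell_i(x-p)\ell_{i+1}(x-p)$ does not vanish on $R$. Hence $R\subseteq p+\Sigma_i$ by~(\ref{eq:cross}). By Lemma~\ref{lem:box}, $R$ misses $\Gamma'$. It also misses every active cell of class $k$ meeting $\Gamma'$, since such a cell lies in $p+\Sigma_k$. Thus \emph{the active cells are pairwise disjoint, and none of them meets a curve of another class}. The cell $R$ also misses the boundaries of the members of $\mathcal H$ defined by $\ell_i$, because they are grid lines. So every $H\in\mathcal H$ is constant on $R$, and $R\subseteq W$.

\smallskip\noindent\emph{Passive pieces.}
If $L$ is a grid line meeting $W$ and defined by $\ell_{i(j)}$ or $\ell_{i(j)+1}$, the sets $S_j\cap L$ and $T_j\cap L$ are empty or are half-lines. Add to the grid lines the $m$ lines $\ell_r=c$ through each of their endpoints. The passive pieces are the faces of the resulting arrangement which lie in $W$ and in no active cell. There are polynomially many of them. A passive piece lies either in such a line $L$ or in a non-active grid cell of class $i(j)$. In both cases, $S_j$ and $T_j$ are constant on it. They are also constant on the active cells whose class is not $i(j)$.

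\smallskip\noindent\emph{The remaining data.}
Let $\cC_j$ be the set of the active cells which meet the boundary of $S_j$, and let $\sigma_j(R)=\dn_j(X_j\cap R)\setminus R$. For $R\in\cC_j$, the grid cell $R+w_j$ meets the boundary of $T_j$, so it is active or misses $W$. Let $\cM_j$ consist of the passive pieces which meet $X_j$, and of the active cells outside $\cC_j$ in which $X_j$ is cofinal. We claim that $S^*_j=S_j$.

The set $S_j$ is constant on every piece outside $\cC_j$. So it contains the members of $\cM_j$, and $S_j^*\subseteq S_j$. Conversely, let $x\preceq_jy$ with $y\in X_j$. If the piece of $y$ is in $\cC_j\cup\cM_j$, then $x\in S_j^*$. Otherwise, $y$ lies in an active cell $R\subseteq S_j$ in which $X_j$ is not cofinal. Since $R$ is directed, it contains a point $y'\succeq_jy$ with no point of $X_j\cap R$ above it. Since $y'\in S_j$, some $y''\in X_j$ is above $y'$. Replace $y$ by $y''$ and repeat. The process never returns to $R$, so it stops, and the claim follows.

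The claim gives the required constancy of $G_j$ and $G_j+w_j$. It also gives (b) and (d), while (a) holds by definition, and so does (c) for active cells and for points. Finally, on each passive piece which is not a point, redistribute the truth assignments to $X_1,\ldots,X_n$ that occur there, so that each of them occurs densely. This preserves (a), (b) and (d). It yields (c), because a dense subset of an open polygon, or of an open segment which is a chain, is cofinal.
\end{proof}

\begin{proposition}
\label{prop:check}
Realizability of a sketch with rational bounds is decidable in polynomial space. A realizable sketch can be replaced by one with the same number of pieces and with rational bounds of polynomial size.
\end{proposition}

\begin{proof}
Say that two active cells are in the same \emph{orbit} if they have the same class and differ by an integer translation. Conditions (a), (b) and (c) concern one piece at a time. Condition (d) links a piece $R$ only to the cells $R-w_j\in\cC_j$, and these exist only if $R$ is active and are then in its orbit. So we can treat each passive piece and each orbit separately.

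On a passive piece $P$, all the symbols other than the $X_j$ have known constant values. We need a truth assignment to the $X_j$ which satisfies $\Phi$ and (b). For each $j$ with $P\in\cM_j$, we also need such an assignment which makes $X_j$ true. If $P$ is a point, one assignment must serve all these purposes. Otherwise, they can be chosen separately and spread densely. This can be checked in polynomial space.

Consider an orbit of class $i$. Identify the closures of its cells, by translation, with one rectangle $Q=[a,a']\times[b,b']$ in the coordinates $\ell_i,\ell_{i+1}$. Rule $Q$ by its sides and by the corresponding translates of the lines bounding the quadrants of $G_j$ and $G_j+w_j$, for $i(j)=i$. Take a variable $X_{j,R}$, confined to the interior of $Q$, for each $j$ and each cell $R$ of the orbit. When $i(j)=i$, the set $\dn_jX$ is expressed in $Q$ by $X\vee\Fu X$ or by $X\vee\Pa X$. So (b) and (d) are tense formulas with constants. So is (a), since it suffices to compare the traces on the boundary of $Q$.

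It remains to express (c), where $i(j)$ is arbitrary. By Lemma~\ref{lem:box}, $Q$ has a greatest element $q$ for $\preceq_j$. It is a corner, being the unique maximizer of a linear form. A subset $X$ of the interior of $Q$ is cofinal in this interior if and only if it accumulates at $q$. If $q=(a',b')$, this says that $\Fu X$ holds throughout the interior. If $q=(a,b')$, it says that $X$ contains an antichain $Z$ whose first coordinates have infimum $a$ and whose second coordinates have supremum $b'$. With a new variable $Z$, this is expressed by $Z\Rightarrow X\wedge\neg\Fu Z$, together with $\Fu Z$ on the open left side and $\Pa Z$ on the open top side. The two other corners are symmetric. Lemma~\ref{lem:rect} now gives the first statement.

For the second one, let $\Theta$ list the bounds of the pieces, of the quadrants which make up the $G_j$, and of the members of $\mathcal H$. Consider the lines $\ell_r=\theta+z$, with $\theta\in\Theta$ and with $z$ ranging over a polynomially bounded set of integers which covers all the translations used above. The relative position of two parallel lines, or of three pairwise non-parallel lines, is the sign of an affine function of $\Theta$ with integer coefficients of polynomial size. By Helly's theorem, these signs determine which intersections of the corresponding half-planes are empty. Hence they determine whether the data form a sketch, including whether a listed quadrant is $\dn_jP$. They also determine the orbits, and the propositional and tense problems constructed above. Preserving these signs and the bounds of $\mathcal H$ amounts to a solvable system of linear equations and strict inequalities of polynomial size. Such a system has a rational solution of polynomial size~\cite{Sch86}.
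\end{proof}

\begin{theorem}
\label{thm:window}
Let $\cB$ be an aligned family with rational vertices. Then satisfiability of window formulas is in PSPACE, and so is $\ML(\cB)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal}, guess a rational sketch of polynomial size, and test its realizability. This is correct by Propositions~\ref{prop:sketch} and~\ref{prop:check}, and nondeterministic polynomial space equals PSPACE.

Let the members of $\cB$ lie in $[-c,c]^2$, and let $\varphi$ be an ordinary formula of modal depth $k$. Its truth at the origin is unchanged if it is evaluated in a window containing $[-kc,kc]^2$. Since the origin is a box, satisfiability of $\varphi$ reduces to that of a window formula.
\end{proof}

\section{From structuring elements to tangent cones}
\label{sec:loc}

From now on, $\cB$ is an arbitrary structuring family in $\R^d$, with $d\geq2$. Fix $B_0\in\cB$, let $K=B_0+\check B_0$, and let $\|\cdot\|$ be the norm with unit ball $K$.

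\subsection{Prescribing positions}

The language has no names for points or directions. The next lemma provides a substitute at a large scale. It uses two classical facts. A map from a compact metric space to itself which does not decrease distances is a surjective isometry~\cite[Section~1.6]{BBI01}. A surjective isometry between closed convex sets with non-empty interior in normed spaces is affine~\cite{Man72}.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $F\subseteq\R^d$ be finite, and let $\rho,q\geq1$ be integers such that $\rho K$ contains $F$ and the members of $\cB$. There are a positive multiple $n$ of $q$ and a formula $\lambda$, whose variables include $p_a$ for $a\in F$, such that:
\begin{enumerate}
\item $\lambda$ holds at $0$ under a valuation with $\sem{p_a}=\{na\}$ for $a\in F$;
\item whenever $\lambda$ holds at $0$, there is a linear bijection $g$ which maps each $B\in\cB$ onto itself and satisfies, for $a\in F$,
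$$\emptyset\neq\sem{p_a}\cap n\rho K\subseteq n\,g(a)+(n/q)K.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q\supseteq F$ be a countable dense subset of $\rho K$, and let $Q_n$ consist of $F$ and the first $n$ points of $Q$. Let $\lambda_n$ be the conjunction of the formulas
$$D_{n\rho K}(p_a)\qquad\mbox{and}\qquad E_{n\rho K}\big(\neg(p_a\wedge D_M(p_b))\big),$$
where $a,b\in Q_n$, and where $M$ ranges over those sets $kK$ ($1\leq k\leq2n\rho$) and $nB$ ($B\in\cB$) which do not contain $n(a-b)$. Each $\lambda_n$ has the first property. If $\lambda_n$ holds at $0$, then for $x\in\sem{p_a}\cap n\rho K$ and $y\in\sem{p_b}$ we have
\begin{equation}
\label{eq:expand}
\|x-y\|\geq n\|a-b\|-1,\qquad\mbox{and}\qquad a-b\notin B\ \Longrightarrow\ x-y\notin nB.
\end{equation}

Suppose that, for every multiple $n$ of $q$, some valuation refutes the second property. For this valuation choose $x^n_a\in\sem{p_a}\cap n\rho K$. Pass to a subsequence along which $x_a^n/n$ has a limit $g(a)$ for every $a\in Q$. For each other point $a\in\rho K$, take a sequence in $Q$ tending to $a$, and let $g(a)$ be a limit point of its image. By~(\ref{eq:expand}), the map $g:\rho K\to\rho K$ does not decrease distances. So it is an affine isometry of $\rho K$ onto itself. It fixes the center, hence it is linear, and it preserves volume.

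Let $B\in\cB$. By~(\ref{eq:expand}), every point of $Q-Q$ which $g$ maps into the interior of $B$ belongs to $B$. By density, $g^{-1}(B)\subseteq B$. The volumes being equal, $g(B)=B$.

By assumption, $g$ does not witness the second property for any $n$. Along a further subsequence, there are thus $a\in F$ and $y^n\in\sem{p_a}\cap n\rho K$ such that $y^n/n$ tends to a point $y\in\rho K$ with $\|y-g(a)\|\geq1/q$. By~(\ref{eq:expand}), $\|y-g(b)\|\geq\|a-b\|$ for all $b\in Q$. Letting $b$ tend to $g^{-1}(y)$ gives $y=g(a)$, a contradiction.
\end{proof}

\subsection{Local systems}

\begin{definition}[Local system]
Consider finitely many set unknowns, each attached to a point of $\R^d$ called its {\bf site}. A {\bf term at $a$} is a Boolean combination of unknowns with site $a$ and of expressions $X+C$. In such an expression, $X$ is an unknown with some site $b$, and $C$ is the tangent cone at $a-b$ of a polytope $B$ or $2B$ containing $a-b$, where $B\in\cB$.

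A {\bf local system} is a finite set of inclusions between terms at the same site, and of conditions $X\neq\emptyset$. A {\bf solution} assigns bounded subsets of $\R^d$ to the unknowns so that all these constraints hold. For an integer $\kappa\geq1$, a {\bf $\kappa$-solution} assigns subsets of $K$ to the unknowns so that the conditions $X\neq\emptyset$ hold and the inclusions hold inside $\kappa K$.
\end{definition}

The sites do not restrict the values of the unknowns. They only determine which cones may be applied.

\begin{proposition}
\label{prop:local}
Fix a finite set $F\subseteq\R^d$ and an integer $\kappa\geq1$. From a local system with all its sites in $F$, one can compute in polynomial time a formula $\varphi$ with the following properties. If the system has a solution, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then the system has a $\kappa$-solution.
\end{proposition}

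\begin{proof}
Let $M$ range over the polytopes $B$ and $2B$, for $B\in\cB$. Choose an integer $\rho_0$ such that $(\rho_0-1)K$ contains $F$ and every $M$. Choose $\eta\in(0,1]$ such that, whenever $a,b\in F$ and $r=a-b\in M$, the polytope $M$ coincides on $r+\eta K$ with $r+C$, where $C$ is the tangent cone. Apply Lemma~\ref{lem:rigid} with $\rho=3\rho_0$ and $q\geq(2\kappa+4)/\eta$, and put $e=n/q$. These data do not depend on the system. For $\|\xi-\zeta\|\leq(2\kappa+4)e$, we have
\begin{equation}
\label{eq:tangent}
(na+\xi)-(nb+\zeta)\in nM\iff\xi-\zeta\in C.
\end{equation}

For an unknown $X$ with site $b$, take a new variable $p_X$ and put $X^*=p_X\wedge D_{eK}(p_b)$. If $C$ comes from $M$, put $(X+C)^*=D_{nM}(X^*)$. Extend this translation to all terms. Let $\varphi$ be the conjunction of $\lambda$, of $D_{n\rho_0K}(X^*)$ for each condition $X\neq\emptyset$, and of
$$E_{n\rho_0K}\big(D_{(2\kappa+1)eK}(p_a)\wedge s^*\Rightarrow t^*\big)$$
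for each inclusion $s\subseteq t$ at $a$.

Given a solution, shrink it by a homothety so that all its sets lie in $eK$. Extend the valuation of Lemma~\ref{lem:rigid}(1) by $\sem{p_X}=nb+X$. By~(\ref{eq:tangent}), $\varphi$ holds at $0$.

Conversely, let $\varphi$ hold at $0$. Applying $g^{-1}$ to the valuation preserves this, so we may assume that $g$ is the identity. Give $X$ the value $(\sem{X^*}\cap2n\rho_0K)-nb$. Then $X\subseteq2eK$, and the conditions $X\neq\emptyset$ hold. Let $a\in F$ and $\xi\in2\kappa eK$. The point $na+\xi$ lies in $n\rho_0K$ and satisfies $D_{(2\kappa+1)eK}(p_a)$. Any witness for $D_{nM}(X^*)$ at this point lies in $2n\rho_0K$. By~(\ref{eq:tangent}), for every term $t$ at $a$, the formula $t^*$ holds at $na+\xi$ if and only if $\xi\in t$. So the inclusions hold inside $2\kappa eK$, and dividing by $2e$ gives a $\kappa$-solution.
\end{proof}

\begin{notation}
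\label{not:local}
Let $u,v$ be the outer normals of two facets of some $B\in\cB$ which meet in a face of codimension two, and let $r$ be in the relative interior of this face. We write $x\leq y$ if $u(x)\leq u(y)$ and $v(x)\leq v(y)$. For this preorder, an unknown $X$ with site $b$ gives the term $\dn X$ at $b+r$ and $b+2r$, and the term $\up X$ at $b-r$ and $b-2r$.

Let $r_f$ be in the relative interior of a facet with outer normal $f$. A non-empty unknown with site $a-r_f$ gives at $a$ a {\bf lower $f$-half-space}, that is, a set $\{f<c\}$ or $\{f\leq c\}$. Every such set is obtained in this way, from a segment or from a point.
\end{notation}

Constraints $t\neq\emptyset$ and $Y\subseteq\up t$, where $t$ is a term, will be expressed by an auxiliary unknown included in $t$.

\subsection{Defining finite paths}

Keep $B,u,v,r$ as in Notation~\ref{not:local}. Consider a finite directed graph, whose vertices we call {\bf colors}, with two distinct colors $\first$ and $\last$. Assume that no arc enters $\first$ or leaves $\last$, that each color has a {\bf phase} in $\Z/3\Z$, and that each arc increases the phase by one. The conditions on phases can always be met by subdividing every arc into three.

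The {\bf path system} of the graph has unknowns $Y_c$ with site $0$, one for each color, and unknowns $Z_0,Z_1,Z_2,Z_*$ with site $2r$. Their unions are denoted by $Y$ and $Z$. It also has a lower $u$-half-space $U$ and a lower $v$-half-space $V$ at $0$. The same $U$ and $V$ are terms at $r$, because $r+r_u$ and $r+r_v$ are in the relative interiors of the corresponding facets of $2B$. Say that a point {\bf sees} $c$ if it is in $\dn Y_c$. The constraints are:
\begin{itemize}
\item[(P1)] Each point of $Z_*$ sees exactly one color. Each point of $Z_k$ sees exactly two colors, which form an arc starting in phase $k$.
\item[(P2)] $Y\subseteq\up Z_*$. If $c$ has phase $k$, then $Y_c\subseteq\up Z_k$ unless $c=\last$, and $Y_c\subseteq\up Z_{k-1}$ unless $c=\first$.
\item[(P3)] $Y_\first=Y\cap U\neq\emptyset$ and $Y_\last=Y\cap V\neq\emptyset$.
\item[(P4)] $U\cup V\cup\dn Y\cup\up Z=\R^d$, at the site $r$.
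\end{itemize}

\begin{lemma}
\label{lem:path}
\mbox{}
\begin{enumerate}
\item Let $c_0,\ldots,c_N$ be a path from $\first$ to $\last$, and let $y_0,\ldots,y_N$ be points with $u(y_p)=p$ and $v(y_p)=-p$. Then the sets $Y_c=\{y_p\mid c_p=c\}$ extend to a solution of the path system.
\item In every $1$-solution, the $Y_c$ are pairwise disjoint. Moreover, there are a path $c_0,\ldots,c_N$ from $\first$ to $\last$ and a partition of $Y$ into non-empty sets $Y^p\subseteq Y_{c_p}$, such that $u(y)<u(y')$ for $y\in Y^p$ and $y'\in Y^{p+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take $Z_*=Y$, $U=\{u\leq0\}$ and $V=\{v\leq-N\}$. For $p<N$, put a point $z_p$ with $(u,v)=(p,-p-1)$ in $Z_k$, where $k$ is the phase of $c_p$. Then (P1)--(P3) hold. Let $w\notin U\cup V$. If $u(w)>N$, then $w\geq y_N$. Otherwise $p<u(w)\leq p+1$ for some $0\leq p<N$, and then $w\leq y_{p+1}$ or $w\geq z_p$. So (P4) holds.

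\smallskip
2. Because of $Z_*$, each point of $Y$ has a single color, and comparable points have the same color. Write $y\prec y'$ if $u(y)<u(y')$ and $v(y)>v(y')$. Order $Y$ from left to right by $u$, and call \emph{blocks} its maximal monochromatic intervals. Points of distinct colors are related by $\prec$, and by transitivity so are points of distinct blocks. Hence a point which is below $y$ and below $y'$ is below every point of the blocks lying strictly between $y$ and $y'$. By (P3), $Y_\first$ is the leftmost block and $Y_\last$ is the rightmost one.

Suppose that $z\in Z_k$ is below $y\in Y_c$ and $y'\in Y_{c'}$, with $c\neq c'$. We claim that the blocks of $y$ and $y'$ are adjacent. Otherwise, take $x$ in a block strictly between them. Only the colors $c$ and $c'$ occur from $y$ to $y'$, and the one that $x$ does not have occurs in this stretch on both sides of $x$. Since $x$ is not in an extreme block, (P1) and (P2) give a point $z'\in Z$ which is below $x$ and below a point $x'$ of the third phase. The point $x'$ is outside the stretch, so $z'$ sees three colors. This contradicts (P1).

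By (P2), each non-extreme block therefore has two adjacent blocks, one colored by a predecessor of its color and one by a successor. The leftmost block has an adjacent block colored by a successor, and the rightmost one has an adjacent block too. Starting from $Y^0=Y_\first$ and moving to the right, we obtain blocks $Y^0,Y^1,\ldots$ whose colors form a path. If this sequence reaches $Y_\last$, we are done.

Otherwise it is infinite. Call a block \emph{remote} if it is to the right of all the $Y^p$. The block $Y_\last$ is remote, and so is the left neighbor of any remote block. Choose $y_p\in Y^p$ and a limit point $w\in K$ of this sequence. Comparing each block with its neighbor, we get $y\prec w$ for $y\in Y^p$, and $w\prec y$ for $y$ in a remote block. So $w\notin\dn Y$. Also $w\notin U$, since $y_1\notin U$, and $w\notin V$, since the left neighbor of $Y_\last$ misses $V$. By (P4), $w\geq z$ for some $z\in Z$. This point $z$ is below some $y\in Y$, hence below all the blocks between $y$ and $w$. These include three consecutive blocks, which have three distinct phases. This contradicts (P1).
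\end{proof}

\begin{corollary}
\label{cor:hard}
For every structuring family $\cB$ in dimension $d\geq2$, the logic $\ML(\cB)$ is PSPACE-hard.
\end{corollary}

\begin{proof}
Reachability is PSPACE-hard for graphs whose vertices are the bit strings of a given length and whose arcs are defined by a Boolean formula, since configuration graphs of polynomial space machines have this form. Subdividing the arcs preserves this form. Replace the unknowns $Y_c$ by unknowns $Y_{k,s,b}$, which stand for the points of phase $k$ whose bit number $s$ is $b$. Require that each point of their union has one phase and one value for each bit. A point sees exactly one color of phase $k$ if and only if, for each $s$, it lies in exactly one of $\dn Y_{k,s,0}$ and $\dn Y_{k,s,1}$, and these memberships spell the color. So (P1)--(P4) can be written in polynomial size. Apply Lemma~\ref{lem:path} and Proposition~\ref{prop:local}.
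\end{proof}

\section{Structuring elements without a complete calculus}
\label{sec:neg}

In both cases below, we reduce a $\Sigma^0_1$-complete problem to satisfiability. The sites and the number $\kappa$ depend only on $\cB$, so that Proposition~\ref{prop:local} applies.

\subsection{Polytopes in dimension at least three}

\begin{theorem}
\label{thm:three}
For every structuring family $\cB$ in dimension $d\geq3$, the logic $\ML(\cB)$ is $\Pi^0_1$-hard.
\end{theorem}

\begin{proof}
Take a face of codimension three of some $B\in\cB$. The facets containing it form a cycle of length $k\geq3$. Let $f_s$ be their outer normals, with indices modulo $k$. They span the extreme rays of a pointed three-dimensional cone, so any three consecutive ones are linearly independent. The facets number $s$ and $s+1$ meet in a face of codimension two. Let $r_s$ be in its relative interior, and let $\leq_s$ be the preorder defined by $f_s$ and $f_{s+1}$. We use the path system with $(u,v)=(f_0,f_1)$.

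\smallskip\noindent\emph{The graph.}
An instance of Post's correspondence problem~\cite{Pos46} is a pair $g,h$ of non-erasing morphisms from the words over a finite set $I$ to the words over another alphabet. The existence of a non-empty word $w$ with $g(w)=h(w)$ is $\Sigma^0_1$-complete. A \emph{mark} is an element of $I\times\{0,1\}$. Consider non-empty words in which each position may carry a $g$-mark and an $h$-mark. Call such a word \emph{correct} if it factors as $g(i_1)\cdots g(i_l)$, with $g$-marks exactly on the first letters of the factors, the $j$-th one being $(i_j,j\bmod2)$, and if the same holds for $h$ with a possibly different sequence of indices. The instance is positive if and only if some correct word has equal sequences of $g$-marks and $h$-marks.

The correct words form a regular language. So we can compute a graph as in Lemma~\ref{lem:path}, some colors of which carry a letter with its marks, and whose paths from $\first$ to $\last$ spell exactly the correct words.

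\smallskip\noindent\emph{The system.}
Put $a_0=0$, $a_{s+1}=a_s+r_s$ for $0\leq s<k$, and $a_{s+1}=a_s-r_s$ for $k\leq s<2k$. Then $a_{2k}=0$. Add to the path system an unknown $X^s_\mu$ with site $a_s$, for each mark $\mu$ and each $0\leq s\leq2k$. Require that $X^0_\mu$ is the union of the $Y_c$ such that $c$ carries the $g$-mark $\mu$, and that $X^{2k}_\mu$ is the corresponding union for $h$-marks. For $0\leq s<k$, require
$$X^{s+1}_\mu\subseteq\dn_sX^s_\mu\setminus\bigcup_{\nu\neq\mu}\dn_sX^s_\nu,\qquad X^s_\mu\subseteq\up_sX^{s+1}_\mu.$$
For $k\leq s<2k$, require the same with the arrows exchanged.

\smallskip\noindent\emph{From a positive instance to a solution.}
Take a path spelling a correct word with equal sequences of marks $\mu_1,\ldots,\mu_l$. In Lemma~\ref{lem:path}(1), choose $y_p$ with $(f_{-1},f_0,f_1)=(-p,p,-p)$. Let $\pi_s(j)$ be the position on the path of the $j$-th $g$-mark if $s\leq k$, and that of the $j$-th $h$-mark if $s>k$. By linear independence, there are points $x^s_j$ with
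$$f_{s'}(x_j^s)=(-1)^{s'}\pi_{s'}(j)\qquad\mbox{for }s'=s-1,\ s,\ s+1.$$
For $s=0$ and $s=2k$, we take $x_j^s=y_{\pi_s(j)}$. For $\leq_s$, the points $x_j^s$ and $x_{j'}^{s+1}$ are equivalent if $j=j'$, and incomparable otherwise. So the sets $X^s_\mu=\{x^s_j\mid\mu_j=\mu\}$ complete the solution.

\smallskip\noindent\emph{From a $1$-solution to a positive instance.}
Let $s<k$ and $\mu\neq\nu$. Suppose that $y\leq_sx$ and $y'\leq_sx'$, with $x\in X^s_\mu$, $y\in X^{s+1}_\mu$, $x'\in X^s_\nu$ and $y'\in X^{s+1}_\nu$. Since $y\not\leq_sx'$, we have
$$
\begin{array}{lcl}
f_s(x)<f_s(x')&\Longrightarrow& f_{s+1}(y)>f_{s+1}(x')\geq f_{s+1}(y'),\\
f_{s+1}(y)<f_{s+1}(y')&\Longrightarrow& f_s(x)\geq f_s(y)>f_s(x').
\end{array}
$$
Now consider a word of marks in which consecutive letters differ. Each point at either level is related to a point with the same mark at the other level. So the word is spelled by a sequence of points of level $s$ along which $f_s$ strictly increases if and only if it is spelled by a sequence of points of level $s+1$ along which $f_{s+1}$ strictly decreases. The same holds with ``increases'' and ``decreases'' exchanged. It also holds for $s\geq k$, by changing the signs of the two forms.

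The path given by Lemma~\ref{lem:path}(2) spells a correct word. Let $\gamma$ and $\delta$ be its sequences of $g$-marks and $h$-marks. In each of them, consecutive letters differ. The word $\gamma$ is spelled at level $0$ with $f_0$ increasing. As $2k$ is even, it is also spelled at level $2k$ with $f_0$ increasing, and so it is a subsequence of $\delta$. Symmetrically, $\delta$ is a subsequence of $\gamma$. Hence $\gamma=\delta$, and the instance is positive.
\end{proof}

\subsection{Polygons which are not aligned}

Let $d=2$, and suppose that $\cB$ is not aligned. Then some outer normal $t$ of a member of $\cB$ is not an outer normal of some other member $B$. It lies strictly between the normals $u$ and $v$ of two edges of $B$, which meet at a vertex $r$. Rescaling the forms, we assume that $t=u+v$. The third direction makes it possible to define exact lines.

\begin{lemma}
\label{lem:line}
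Let $U$ be a lower $u$-half-plane, $V$ a lower $v$-half-plane, and $T,T'$ lower $t$-half-planes. Suppose that $T\setminus T'\neq\emptyset$, and that the inclusions
$$U\cap V\subseteq T',\qquad T\subseteq U\cup V$$
hold near the intersection of the boundaries of $U$ and $V$. Then $T=\{t\leq c\}$ and $T'=\{t<c\}$ for some $c$. Conversely, for such $T$ and $T'$, there are $U$ and $V$ for which the inclusions hold everywhere.
\end{lemma}

\begin{proof}
Let $a,b,c,c'$ be the bounds of $U,V,T,T'$. The points with $(u,v)=(a-\varepsilon,b-\varepsilon)$ and $(u,v)=(a+\varepsilon,b+\varepsilon)$ show that $c\leq a+b\leq c'$. Since $T\setminus T'\neq\emptyset$, the conclusion follows. For the converse, take $U=\{u<0\}$ and $V=\{v\leq c\}$.
\end{proof}

\begin{theorem}
\label{thm:plane}
If a structuring family $\cB$ in $\R^2$ is not aligned, then $\ML(\cB)$ is $\Pi^0_1$-hard.
\end{theorem}

\begin{proof}
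\emph{Shadows.}
Three copies of the constraints of Lemma~\ref{lem:line} define a line $L=\{t=\tau\}$ and the half-plane $L^+=\{t>\tau\}$ at the site $r$, and two lines $L_\alpha=\{t=\tau+\alpha\}$ and $L_\beta=\{t=\tau+\beta\}$ at the site $0$. The numbers $\tau,\alpha,\beta$ depend on the solution. We force $0<\alpha<\beta$ by requiring that a point of $L^+$ is below a point of $L_\alpha$, and that $L_\alpha$ lies in the open half-plane under $L_\beta$.

We parametrize $L$ by $u$. For $h\in\{\alpha,\beta\}$, the \emph{shadow} $L\cap\dn\{y\}$ of a point $y\in L_h$ is a closed interval of length exactly $h$. The shadows of $y$ and $y'$ have a common interior point if and only if some point of $L^+$ is below both $y$ and $y'$. When the unknowns lie in $K$, all the points involved here and in Lemma~\ref{lem:line} have $u$ and $v$ bounded by a constant. We fix $\kappa$ so that they lie in $\kappa K$.

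\smallskip\noindent\emph{Machines.}
Halting of a deterministic two-counter machine, started with both counters zero, is $\Sigma^0_1$-complete~\cite{Min67}. An \emph{instruction} is a state together with two flags, which tell whether each counter is zero. If the state is not the halting one, the instruction determines the next state and increments $d_1,d_2\in\{-1,0,1\}$. At most one increment is non-zero, and a zero counter is never decremented.

A \emph{label} is an instruction together with a phase in $\Z/4\Z$, or the special label $*$, which has phase $-1$. It is \emph{running} if it has a non-halting instruction. Let $\lambda_n$ be the label made of the instruction at step $n$ of the run and of the phase $n$, and let $c_j(n)$ be the value of counter $j$ at that step.

We represent the run by three rows of consecutive intervals. Counter $j$ will be the offset of row $j$ from row $0$, in units of $\beta-\alpha$. To this end, give each label $\lambda$ three lengths $h_0(\lambda),h_1(\lambda),h_2(\lambda)$. If $\lambda$ increments counter $j$, then $h_j=\beta$ and the two other lengths are $\alpha$. If it decrements counter $j$, then $h_j=\alpha$ and the two others are $\beta$. In all the remaining cases, the three lengths are $\alpha$. Thus $h_j-h_0=d_j(\beta-\alpha)$ for running labels.

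\smallskip\noindent\emph{The system.}
Take an unknown $Y^j_\lambda$ with site $0$ for each row $j\in\{0,1,2\}$ and each label $\lambda$. Put $S^j_\lambda=\dn Y^j_\lambda$, and let $S^j_{[k]}$ be the union of these terms over the labels of phase $k$. For all $j$, we require:
\begin{itemize}
\item[(M1)] $Y^j_\lambda\subseteq L_{h_j(\lambda)}$.
\item[(M2)] $L^+\cap S^j_\lambda\cap S^j_\mu=\emptyset$ for $\lambda\neq\mu$, and $L^+\cap S^j_*\cap S^0_\mu=\emptyset$ for $\mu\neq*$.
\item[(M3)] $Y^j_\lambda\subseteq\up(L\cap S^j_{[k+1]})$ for each running label $\lambda$ of phase $k$.
\item[(M4)] $L\cap S^j_\lambda\cap S^0_\mu=\emptyset$ if $\lambda\neq\mu$ and their phases differ by $0$ or $2$.
\item[(M5)] Let $z\in L\cap S^0_\lambda\cap S^0_\mu$, where $\lambda$ is running and has phase $k$, and $\mu$ has phase $k+1$. Then $\mu\neq*$, the state of $\mu$ is the next state of $\lambda$, and for $i=1,2$ the label $\mu$ declares counter $i$ to be zero if and only if $z\in S^i_{[k+1]}$.
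\item[(M6)] Some point of $L$ belongs to the six sets $S^i_*$ and $S^i_{\lambda_0}$, $i=0,1,2$.
\end{itemize}

\smallskip\noindent\emph{From a halting run to a solution.}
Suppose that the machine halts at step $N$. Take $\tau=0$, $\alpha=1$ and $\beta=1+1/(N+1)$. In row $j$, let $I^j_{-1}=[-1,0]$ have the label $*$. Let it be followed by consecutive closed intervals $I^j_0,\ldots,I^j_N$, where $I^j_n$ has label $\lambda_n$ and length $h_j(\lambda_n)$. Let $Y^j_\lambda$ consist of the points whose shadows are the intervals of row $j$ with label $\lambda$. For $j=1,2$, the left end of $I^j_n$ exceeds that of $I^0_n$ by $c_j(n)(\beta-\alpha)\in[0,1)$. So $I^j_n$ meets $I^0_{n'}$ only if $|n-n'|\leq1$, and it contains the left end of $I^0_n$ exactly when $c_j(n)=0$. This gives (M4) and (M5), and the other constraints are immediate.

\smallskip\noindent\emph{From a $\kappa$-solution to a halting run.}
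Suppose that there is a $\kappa$-solution and that the machine does not halt, so that every $\lambda_n$ is running. By (M2), two shadows of the same row with distinct labels can meet only at a common endpoint, and they then lie on opposite sides of it. Put $c_0(n)=0$. For a suitable orientation of $L$, we construct shadows $I^j_n=[z^j_n,z^j_{n+1}]$, of row $j$ and label $\lambda_n$, such that
\begin{equation}
\label{eq:invariant}
z^j_n-z^0_n=c_j(n)(\beta-\alpha),\qquad z_n^j\in S^j_{[n-1]},\qquad z^j_n<z^0_{n+1}.
\end{equation}

The point given by (M6) is, in each row, the common endpoint of a shadow with label $*$ and of a shadow $I^j_0$ with label $\lambda_0$. Orient $L$ so that $I^0_0$ lies to its right. By the second part of (M2), the three shadows with label $*$ lie to its left. So the three $I^j_0$ lie to its right, and~(\ref{eq:invariant}) holds for $n=0$.

Assume~(\ref{eq:invariant}) for $n$. By (M3), $I^j_n$ meets a shadow $I^j_{n+1}$ of row $j$, with a label $\mu_j$ of phase $n+1$. The left side of $z^j_n$ is occupied by a shadow of phase $n-1$, so $I^j_{n+1}$ starts at $z^j_{n+1}$. By the choice of the lengths,
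$$z^j_{n+1}-z^0_{n+1}=c_j(n+1)(\beta-\alpha)\geq0.$$
Thus $z^j_n<z^0_{n+1}\leq z^j_{n+1}$. It follows that $z^0_{n+1}\in S^j_{[n+1]}$ if and only if $c_j(n+1)=0$. By (M5), $\mu_0=\lambda_{n+1}$. This label is running, so the same use of (M3) shows that the right end $z^0_{n+2}$ of $I^0_{n+1}$ is in $S^0_{[n+2]}$. By (M4), this point is not in $I^j_n$, whence $z^j_{n+1}<z^0_{n+2}$. Therefore $z^j_{n+1}\in I^j_{n+1}\cap I^0_{n+1}$, and (M4) gives $\mu_j=\mu_0$. This completes the induction.

The points $z^0_n$ advance by at least $\alpha>0$ at each step, although all the shadows lie in $\kappa K$. This is a contradiction.
\end{proof}

\begin{remark}
In the satisfying valuations constructed for Theorems~\ref{thm:three} and~\ref{thm:plane}, every variable denotes a finite union of points and segments. Both theorems therefore remain true when the variables range over any class of sets containing these, such as the semialgebraic sets or the Borel sets.
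\end{remark}

\section{Applications to spatial reasoning}
\label{sec:app}

\subsection{Distances}

When $B$ is the closed unit ball of a norm, $D_B(\varphi)$ says that $\varphi$ holds somewhere at distance at most $1$. Centrally symmetric polygons are aligned, so Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}
Consider a norm on $\R^d$ whose unit ball is a polytope with rational vertices, such as the Manhattan norm or the maximum norm. The modal logic of the relation $\|x-y\|\leq1$ is PSPACE-complete if $d=2$, and is not recursively enumerable if $d\geq3$.
\end{corollary}

Decidability is not preserved by combining norms. The logic of the plane with one modality for the Manhattan norm and one for the maximum norm is not recursively enumerable. Its fragment generated by the composition of the two modalities is decidable again, since this composition is the dilation by a centrally symmetric octagon.

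\subsection{Topological, metric and directional relations}

In~\cite{AB17,Blo02}, spatial relations between regions $\varphi$ and $\psi$ are expressed by morphological formulas. With $U=\neg A\neg$, typical examples are:
\begin{itemize}
\item external connection: $\neg A(\varphi\wedge\psi)\wedge A(D_B(\varphi)\wedge\psi)\wedge A(\varphi\wedge D_B(\psi))$;
\item tangential proper part: $U(\varphi\Rightarrow\psi)\wedge A(D_B(\varphi)\wedge\neg\psi)$;
\item a bound $n$ on the minimum distance: $A(D_B^n(\varphi)\wedge\psi)$;
\item a bound $n$ on the Hausdorff distance: $U(\varphi\Rightarrow D_B^n(\psi))\wedge U(\psi\Rightarrow D_B^n(\varphi))$;
\item position in the direction of a cone $C$: $U(\psi\Rightarrow D_C(\varphi))$.
\end{itemize}
These are window formulas, and Theorem~\ref{thm:window} applies to them.

\begin{corollary}
Let $\cB$ be an aligned family with rational vertices. Consider Boolean combinations of the above relations, where the regions are described by arbitrary window formulas, the distances are integers in unary, and the cones are tangent cones at vertices of members of $\cB$. Their consistency in a given window is decidable in polynomial space.
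\end{corollary}

\section{Conclusion}

For finite families of full-dimensional rational convex polytopes in dimension at least two, the morphological logic has a sound and complete effective calculus exactly when it is decidable. This happens exactly for aligned families of polygons, and the logic is then PSPACE-complete. The criterion depends only on the dimension and on the edge normals. In particular, no effective extension of an abstract morphological calculus can derive exactly the laws of the triangle or those of the cube.

Several questions remain. In the aligned case, we have given a decision procedure but no explicit system of axioms. The procedure uses the rationality of the vertices to obtain a periodic grid, and it would be interesting to treat aligned polygons of incommensurable sizes. Finally, the lower bounds use the fact that a polytope coincides locally with its tangent cones, so structuring elements with curved boundaries call for other arguments.

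\end{document}
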